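# Random Cuts and the Covering Numbers of Glivenko-Cantelli Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Mendelson's dimension-free bound on the $L_p$ packing numbers of a bounded class in terms of its fat-shattering dimension. The proof tracks the probability that random points are shattered at random levels. It needs no extraction of a subsample, no discretization and no $L_\infty$ entropy bound. One further computation yields the sharper Mendelson-Vershynin estimate, at every shattering scale below half the packing distance.

## 1 Introduction

Many sample complexity estimates rest on a bound for empirical covering numbers which does not grow with the sample. For VC classes such a bound is due to Dudley [5]. For real-valued classes of finite fat-shattering dimension, one was found in $L_1$ by Bartlett, Kulkarni and Posner [3], and in every $L_p$, $1\le p<\infty$, by Mendelson [9]. The purpose of this article is to simplify the proof of the last result.

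The argument in [9] first extracts a small random subsample on which a separated set stays separated. It then invokes the $L_\infty$ estimate of Alon, Ben-David, Cesa-Bianchi and Haussler [1], which is proved by discretizing the range and counting shattered configurations recursively. Since the size of the subsample depends on the unknown packing number, it ends by solving an implicit inequality. Mendelson and Vershynin [10, 11] sharpened the bound, and their proofs also go through extraction, discretization and counting; see [14] for extensions. Recently Alon, Hanneke, Moran and Waknine [2] constructed dimension-free $L_2$ covers at the optimal scale. They use sample compression, fractional covers, an $\varepsilon$-net theorem for partial concept classes and an iterative refinement.

We measure the shattered configurations instead of counting them. A probability is at most one, whatever the size of the sample or of the range, so there is nothing to extract or to discretize. What remains is an inclusion-exclusion inequality, an induction and an average over pairs. Section 2 contains the whole proof and uses no result from the literature. Section 3, which is not needed for Mendelson's theorem, removes one logarithm.

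The tools have the following sources. For binary classes, shattering probabilities were used by Hanneke [7], and the inclusion-exclusion inequality for them appears in Goel, Hanneke, Moran and Shetty [6]. Blanchard, Edelman, Goel, Narayanan and Yu [4] combine these probabilities into one weighted potential for sequential prediction. Closest to our purpose, Hanneke and Shaeiri [8, Proposition 19] derive a Haussler-type packing bound for binary classes from weighted shattering. The combinatorial observation behind all these arguments goes back to Pajor [12] and is used in [1, 10, 11]. Finding a balanced split by averaging over pairs follows [1, 10], induction with a power of the cardinality follows [11], and uniformly distributed levels are a classical device [13]. Our contribution is to combine these ideas into a direct argument for real-valued classes, where a cut discards every function that falls within its margin.

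We now fix notation and state the result to be proved. Throughout, $F$ is a nonempty class of measurable functions from $\Omega$ to $[-1,1]$, $\mu$ is a probability measure on $\Omega$ and $1\le p<\infty$. When $\mu$ is an empirical measure $\mu_n$, measurability plays no role. Logarithms are natural and $u_+=\max\{u,0\}$.

A set is *$\varepsilon$-separated* if its distinct elements are at distance greater than $\varepsilon$. The packing number $D(\varepsilon,F,L_p(\mu))$ is the supremum of the sizes of the $\varepsilon$-separated subsets of $F$. Closed $\varepsilon$-balls around a maximal such subset cover $F$, so packing bounds are also covering bounds.

**Definition 1.** *Let $\gamma>0$. Distinct points $\omega_1,\dots,\omega_k$ are $\gamma$-shattered by $F$ if there are levels $t_1,\dots,t_k$ such that, for each $I\subset\{1,\dots,k\}$, some $f\in F$ satisfies $f(\omega_i)\ge t_i+\gamma$ for $i\in I$ and $f(\omega_i)\le t_i-\gamma$ for $i\notin I$. The supremum of all such $k$ is $\mathrm{fat}_\gamma(F)$.*

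The following is the covering theorem of [9, Theorem 3].

**Theorem 1.** *There is a constant $c_p$, depending only on $p$, such that for every empirical measure $\mu_n$ and every $0<\varepsilon\le1$, with $d=\mathrm{fat}_{\varepsilon/8}(F)$,*

$$\log D\big(\varepsilon,F,L_p(\mu_n)\big)\le c_p\,d\log^2\frac{2d}{\varepsilon}\ . \tag{1}$$

The right side is read as $0$ when $d=0$. In [9] the range is written as $\varepsilon>0$, which needs a correction in one corner: the class of the two constants $\pm1$ has $d=1$ and $D=2$ for all $\varepsilon<2$, while the right side of (1) vanishes as $\varepsilon\to2$. We prove (1) for all $\varepsilon>0$ outside the case $d=1$, $1<\varepsilon<2$. In that case we prove it with $64$ in place of $2$ inside the logarithm.

## 2 The Covering Theorem

The proof has two steps. First, a set is small if random cuts split each of its subsets well. Second, random cuts do split separated sets well.

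Fix $\gamma>0$. A *cut* is a pair $x=(\omega,t)\in\Omega\times[-1,1]$. In a *random cut*, $\omega$ has law $\mu$ and $t$ is independent and uniform on $[-1,1]$. The two *sides* of a finite set $B\subset F$ are the disjoint sets

$$B_x^+=\{f\in B\mid f(\omega)\ge t+\gamma\},\qquad B_x^-=\{f\in B\mid f(\omega)\le t-\gamma\}\ .$$

When a nonempty $B$ is given, we write $a=|B_x^+|/|B|$ and $b=|B_x^-|/|B|$, and view these as functions of $x$.

**Lemma 1.** *Let $d=\mathrm{fat}_\gamma(F)<\infty$, let $\alpha,\lambda>0$ and let $A\subset F$ be finite. Suppose that every $B\subset A$ with $|B|\ge2$ satisfies*

$$\mathbb E_x\,(a^\alpha+b^\alpha-1)_+\ge\frac1\lambda\ . \tag{2}$$

*Then $|A|^\alpha\le(1+\lambda)^d$.*

*Proof.* Say that $B$ *shatters* the cuts $(x_1,\dots,x_k)$ if $B\cap B_{x_1}^{\sigma_1}\cap\dots\cap B_{x_k}^{\sigma_k}\ne\emptyset$ for all signs $\sigma_1,\dots,\sigma_k$. For $k=0$ this means $B\neq\emptyset$. Let $\rho_k(B)$ be the probability that $B$ shatters $k$ independent random cuts, and put

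$$Z(B)=\sum_{k\ge0}\lambda^k\rho_k(B)\ .$$

Shattered cuts lie at distinct points of $\Omega$, because no value is above the higher of two levels and below the lower one. Hence $\rho_k(B)=0$ for $k>d$, and $Z(A)\le(1+\lambda)^d$. It suffices to show that $Z(B)\ge|B|^\alpha$ for all $B\subset A$.

Fix a cut $x$. If at least one of $B_x^+,B_x^-$ shatters $(x_1,\dots,x_k)$, then so does $B$. If both do, then $B$ shatters $(x,x_1,\dots,x_k)$. By inclusion-exclusion,

$$\rho_k(B_x^+)+\rho_k(B_x^-)-\rho_k(B)\le\Pr_{x_1,\dots,x_k}\{B\text{ shatters }(x,x_1,\dots,x_k)\}\ .$$

The right side is nonnegative, and its mean over $x$ is $\rho_{k+1}(B)$. Multiply by $\lambda^{k+1}$, sum over $k$, take the positive part and average over $x$. This gives

$$\lambda\,\mathbb E_x\big(Z(B_x^+)+Z(B_x^-)-Z(B)\big)_+\le Z(B)\ . \tag{3}$$

Suppose that $B$ is a smallest subset of $A$ with $Z(B)<|B|^\alpha$. Then $|B|\ge2$, since $Z\ge1$ on nonempty sets. Whenever $a^\alpha+b^\alpha>1$, both sides of $B$ are nonempty. They are then proper subsets of $B$, so $Z(B_x^\pm)\ge|B_x^\pm|^\alpha$. By (3) and (2),

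$$Z(B)\ge\lambda\,|B|^\alpha\,\mathbb E_x(a^\alpha+b^\alpha-1)_+\ge|B|^\alpha\ ,$$

a contradiction. $\square$

**Lemma 2.** *Let $\varepsilon>2\gamma$ and $\theta=\frac18(\varepsilon/2-\gamma)^p$. If $B\subset F$ is finite and $\varepsilon$-separated in $L_p(\mu)$, and $|B|\ge2$, then $\Pr_x\{a\ge\theta\text{ and }b\ge\theta\}\ge\theta$.*

*Proof.* Let $f,g\in B$ be distinct and put $h=(|f-g|/2-\gamma)_+$. At a point $\omega$, the levels which place $f$ and $g$ on opposite sides form a subinterval of $[-1,1]$ of length $2h(\omega)$. Thus a random cut places them on opposite sides with probability

$$\mathbb E_\mu h\ \ge\ \|h\|_{L_p(\mu)}^p\ \ge\ (\varepsilon/2-\gamma)^p=8\theta\ ,$$

by $0\le h\le1$ and the triangle inequality.

Now draw $f,g$ independently and uniformly from $B$. They are distinct with probability at least $1/2$, and they lie on opposite sides of a given cut with probability $2ab$. Hence $\mathbb E_x\,ab\ge2\theta$. As $ab\le1$, it follows that $\Pr_x\{ab\ge\theta\}\ge\theta$. Finally, $ab\ge\theta$ forces $a,b\ge\theta$. $\square$

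Together the lemmas give a slightly stronger form of Theorem 1, with no dimension inside the logarithm.

**Theorem 2.** *For every probability measure $\mu$ and every $\varepsilon>0$,*

$$\log D\big(\varepsilon,F,L_p(\mu)\big)\le4p^2\,\mathrm{fat}_{\varepsilon/8}(F)\,\log^2\frac{64}{\varepsilon}\ .$$

*Proof.* If $\varepsilon\ge2$ then $D=1$, so assume that $\varepsilon<2$ and $d=\mathrm{fat}_{\varepsilon/8}(F)<\infty$. Take $\gamma=\varepsilon/8$, so that $\theta=\frac18(3\varepsilon/8)^p<1$, and define $\alpha>0$ by $\theta^\alpha=3/4$.

Let $A\subset F$ be finite and $\varepsilon$-separated. By Lemma 2, each $B\subset A$ with $|B|\ge2$ has $a^\alpha+b^\alpha-1\ge1/2$ with probability at least $\theta$. So (2) holds with $\lambda=2/\theta$, and Lemma 1 yields

$$\log|A|\le d\,\frac{\log(1/\theta)}{\log(4/3)}\,\log\Big(1+\frac2\theta\Big)\le4d\log^2\frac3\theta\ .$$

It remains to note that $3/\theta=24\,(8/(3\varepsilon))^p\le(64/\varepsilon)^p$. $\square$

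*Proof (of Theorem 1).* If $d=0$ or $\varepsilon\ge2$, then $D=1$ by the above. Otherwise, apart from the case $d=1$, $1<\varepsilon<2$, we have $2d/\varepsilon\ge2$. Therefore $64/\varepsilon\le32\,(2d/\varepsilon)\le(2d/\varepsilon)^6$, and (1) follows from Theorem 2 with $c_p=144p^2$. In the excepted case, Theorem 2 is itself the corrected statement. $\square$

## 3 Single-Logarithm Estimates

Mendelson and Vershynin [11] showed that one logarithm suffices if the dimension is taken at scale $c\varepsilon$ for a small constant $c$. In Section 2 the second logarithm arose only because $\alpha$ depended on $\varepsilon$. We now verify (2) with an exponent which depends only on $p$ and on the ratio $\gamma/\varepsilon$. As in [11, 14], the idea is to compare the tails of $f(\omega)$ at nearby levels.

**Lemma 3.** *Let $0<\eta<1$ and $\gamma=(1-\eta)\varepsilon/2$, and let $s$ be an integer with $K:=2^s-1\ge4(2/\eta)^p$. If $B\subset F$ is finite and $\varepsilon$-separated in $L_p(\mu)$, and $|B|\ge2$, then*

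$$\mathbb E_x\,(a^{1/s}+b^{1/s}-1)_+\ge\frac1{2p}\Big(\frac{\eta\varepsilon}{4}\Big)^p\ .$$

*Proof.* Put $\Delta=(a^{1/s}+b^{1/s}-1)_+\in[0,1]$. If $a\le b$, two binomial expansions show that

$$b+Ka\le(a^{1/s}+b^{1/s})^s\le(1+\Delta)^s\le1+K\Delta\ ,$$

and hence $\Delta\ge a-(1-b)/K$.

Fix $\omega$. The difference $a-b$ is nonincreasing in $t$, and $a=0$ at $t=1$. Let $m=m(\omega)$ be the infimum of the rational $t\in[-1,1]$ at which $a\le b$. Then $m$ is measurable in $\omega$, and we have $a\le b$ on $(m,1]$ and $a\ge b$ on $[-1,m)$. With $f$ uniform on $B$, it follows that for $m<t\le1$,

$$\Delta\ge\Pr_f\{f(\omega)\ge t+\gamma\}-\frac1K\Pr_f\{f(\omega)>t-\gamma\}\ .$$

Multiply by $p(t-m)^{p-1}$, which is at most $p2^{p-1}$, and integrate. Since $f(\omega)\le1$,

$$p2^{p-1}\int_m^1\Delta\,dt\ge\mathbb E_f\big(f(\omega)-m-\gamma\big)_+^p-\frac1K\,\mathbb E_f\big(|f(\omega)-m|+\gamma\big)^p\ .$$

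By symmetry, the same holds for the integral over $[-1,m)$, with $m-f(\omega)$ in place of $f(\omega)-m$.

Set $Y=|f(\omega)-m(\omega)|$ and $R=(\mathbb E_{f,\omega}Y^p)^{1/p}$. Adding the two inequalities, averaging over $\omega$ and using the triangle inequality in $L_p$, we get

$$p2^p\,\mathbb E_x\Delta\ \ge\ \mathbb E(Y-\gamma)_+^p-\frac2K\,\mathbb E(Y+\gamma)^p\ \ge\ (R-\gamma)_+^p-\frac2K(R+\gamma)^p\ . \tag{4}$$

Distinct $f,g\in B$ satisfy $\|f-m\|_{L_p(\mu)}+\|g-m\|_{L_p(\mu)}>\varepsilon$. Jensen's inequality and an average over these pairs give $R\ge\mathbb E_f\|f-m\|_{L_p(\mu)}>\varepsilon/2$. Thus $R-\gamma\ge\eta R$ and $R+\gamma\le2R$. By the choice of $K$, the right side of (4) is at least $\frac12(\eta R)^p\ge\frac12(\eta\varepsilon/2)^p$, which proves the lemma. $\square$

**Theorem 3.** *For every probability measure $\mu$, every $0<\varepsilon<2$ and every $0<\eta<1$,*

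$$\log D\big(\varepsilon,F,L_p(\mu)\big)\le7p^2\,\mathrm{fat}_{(1-\eta)\varepsilon/2}(F)\,\log\frac2\eta\,\log\frac{12}{\eta\varepsilon}\ .$$

*In particular, $\log D\big(\varepsilon,F,L_p(\mu)\big)\le7p^2\,\mathrm{fat}_{\varepsilon/8}(F)\log(16/\varepsilon)$.*

*Proof.* We may assume that the dimension is finite. Let $s$ be the least integer with $2^s\ge5(2/\eta)^p$. It meets the requirement of Lemma 3, and

$$s\le\log_210+p\log_2(2/\eta)\le7p\log(2/\eta)\ .$$

By Lemma 3, every finite $\varepsilon$-separated set satisfies the hypothesis of Lemma 1 with $\alpha=1/s$ and $\lambda=2p\,(4/(\eta\varepsilon))^p$. Since $1+2p\le3^p$, we have $1+\lambda\le(12/(\eta\varepsilon))^p$, and the first assertion follows. For the second, take $\eta=3/4$. $\square$

*Remark 1.* No scale $\gamma>\varepsilon/2$ can serve in Theorem 3. If $\varepsilon/2<\beta<\min\{\gamma,1\}$, the two constants $\pm\beta$ form an $\varepsilon$-separated class with $\mathrm{fat}_\gamma=0$. For $p=2$, packing bounds at scales approaching $\varepsilon/2$ also follow from the covers of [2, Theorem 2.5], with three logarithmic factors.
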